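# Narrow Neural CDEs: the minimal hidden dimension for $L^2$-optimal filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many hidden coordinates a neural controlled differential equation (CDE) needs in order to approximate causal functionals of a stochastic input in $L^2$. Existing universality theorems let the hidden dimension grow with the accuracy. For an input with $m$ channels observed in white noise, we show that the minimal dimension is exactly $m$ if the vector fields may depend on time, and exactly $\max(m,2)$ if they are autonomous. Channels without a martingale part cost nothing. The autonomous threshold persists on an infinite horizon: the optimal filter of any stationary, mean-square continuous signal is approximated, uniformly in time, by neural CDEs of dimension $\max(m,2)$. No Markov property, finite-dimensional sufficient statistic or contraction is assumed. Below the threshold, approximation already fails for a Kalman–Bucy filter.

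## 1 Introduction

Many decisions rest on streams of noisy measurements. A navigation system follows a vehicle, a clinical monitor follows a patient, and a trading desk follows the drift of a market. None of them consults the complete record whenever an estimate is due. Each keeps a state, updates it as data arrive, and reads the estimate from it.

The best estimate in $L^2$ is the conditional expectation given the past observations, known as the optimal filter. In continuous time, a filter is called finite-dimensional if it is a function of the solution of a differential equation in $\mathbb R^D$ driven by the observations. The filter of Kalman and Bucy (1961) is of this kind, but nonlinear filters typically are not (Hazewinkel et al., 1983; Chaleyat-Maurel and Michel, 1984). One therefore approximates, and choosing neural networks as vector fields leads to the neural CDE (Kidger et al., 2020). We ask how large $D$ must be for the error to be arbitrarily small.

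Several approximation theorems for recurrent models are available. Kidger et al. (2020) and Cirone et al. (2024) derive universality from the path signature, with a hidden dimension that grows with the truncation level. Gonon and Ortega (2020) treat stationary discrete-time inputs in $L^p$, and Krach et al. (2026) treat measurable predictors under irregular observations. Both keep past observations in the hidden state, whose dimension is again unbounded. For discrete-time filtering, Lo (1994) proves approximation on finite horizons. Chen et al. (2023) and Bishop and Bonilla (2023) obtain bounds that are uniform in time, assuming that the filter has a stable finite-dimensional recursion.

For feedforward networks, the minimal width for $L^p$-universality is known exactly (Park et al., 2021; Cai, 2023; Kim et al., 2024). Song et al. (2023) bound the width of deep recurrent networks, but their depth, and hence their total state, grows with the accuracy. For neural CDEs we know of no earlier dimension bound that is independent of the accuracy, and of no lower bound in $L^p$.

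We settle this question for inputs observed in white noise, on finite and infinite horizons. The limiting resource turns out to be the rate at which the state can receive information. One real number can hold a long history, but a $D$-dimensional state responds to at most $D$ directions of the noise at any instant, and what it misses cannot be recovered. For a Gaussian mean, we show that the loss is exactly that of discarding a fraction $1-D/m$ of the data.

Some ingredients of our proofs are known. As in Gonon and Ortega (2020) and Krach et al. (2026), we separate the storage of the history from a readout that need only be accurate in mean. Storing symbols in the digits of a real number is the method of Siegelmann and Sontag (1995) and Park et al. (2021). Describing Brownian motion by its exit points from balls goes back to Muller (1956). Our contributions are the lower bounds and a construction in which the same $m$ coordinates serve at once as receiver, memory and clock.

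### 1.1 Outline of the Paper

Section 2 introduces the inputs, the targets and the filtering assumptions. Section 3 defines the model. Section 4 determines the minimal dimension for time-dependent models, for autonomous models, and finally on an infinite horizon.

## 2 Problem Setting

### 2.1 Technical Background and Input Processes

The *input* is an $\mathbb R^m$-valued Itô process
$$X_t=\int_0^t\beta_u\,du+M_t .$$
Here $\beta$ is progressively measurable with locally integrable paths, and $M$ is a continuous local martingale with $M_0=0$ and absolutely continuous quadratic variation. We use the following notions.

- The *noise dimension* $r$ is the dimension of the smallest linear subspace in which $M$ takes its values. Linearly interpolated data have $r=0$.
- $C_T$ is the space of continuous paths $[0,T]\to\mathbb R^m$ starting at $0$, and $\mathbb P_0$ is Wiener measure.
- $X$ is a *white-noise input* on $[0,T]$ if its law on $C_T$ is equivalent to $\mathbb P_0$. Then $\langle X\rangle_t=t\,\mathrm{Id}$ and $r=m$.
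- The *history* at time $t$ is $\mathbf X_t=(t,X_{\cdot\wedge t})$. It lies in $E_T=[0,T]\times C_T$, which carries the maximum metric $d$.
- $X^\sigma=X_{\sigma+\cdot}-X_\sigma$ denotes the increments after time $\sigma$.
- A *target* is an $\mathbb R^q$-valued process $Z$, adapted to the completed filtration $(\mathcal F_t)$ of $X$, such that $t\mapsto Z_t$ is continuous in $L^2$.

### 2.2 Filtering Assumptions

The following assumptions are needed only on the infinite horizon.

**Assumption 1.** $X_t=\int_0^t\beta_u\,du+W_t$, where $W$ is a Brownian motion independent of $\beta$, and $\sup_t\mathbb E|\beta_t|^2<\infty$.

**Assumption 2.** $Z$ is a target on $[0,\infty)$. For every $\varepsilon>0$ there are $L<\infty$ and a bounded continuous $\varphi:C_L\to\mathbb R^q$ with
$$\limsup_{t\to\infty}\mathbb E|Z_t-\varphi(X^{t-L})|^2\le\varepsilon .$$

Under Assumption 1, the Cameron–Martin theorem, applied conditionally on $\beta$, shows that $X$ is a white-noise input on every finite interval. Let $\mathcal G_t$ be generated by all of $\beta$ and by $W$ up to time $t$. For a finite $(\mathcal G_t)$-stopping time $\sigma$ and a Borel set $G\subset C_\Theta$, the same theorem and the Cauchy–Schwarz inequality give
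$$\mathbb P(X^\sigma\in G\mid\mathcal G_\sigma)\le \exp\Big(\tfrac12\int_\sigma^{\sigma+\Theta}|\beta_u|^2du\Big)\,\mathbb P_0(G)^{1/2}.\tag{1}$$
The set $G$ may depend on $\mathcal G_\sigma$-measurable parameters.

Stationary filters satisfy Assumption 2 automatically.

**Lemma 2.1.** *Let $(\beta,V)$ be stationary, square integrable, mean-square continuous and independent of $W$. Then $X=\int\beta\,du+W$ and the optimal filter $Z_t=\mathbb E[V_t\mid\mathcal F_t]$ satisfy Assumptions 1 and 2.*

*Proof.* Assumption 1 is immediate. The filtration $(\mathcal F_t)$ is continuous, because the law of $X$ is locally equivalent to $\mathbb P_0$. Martingale convergence and the continuity of $V$ show that $Z$ is a target.

Write $Z_L=F(X)$ with $F$ measurable on $C_L$, and put $e(t)=\mathbb E|V_t-Z_t|^2$. For $t\ge L$, stationarity shows that $F(X^{t-L})$ is the conditional expectation of $V_t$ given the increments of $X$ on $[t-L,t]$. Hence
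$$\mathbb E|Z_t-F(X^{t-L})|^2=e(L)-e(t).$$
Thus $e$ is nonincreasing, and for large $L$ this quantity is small uniformly in $t\ge L$. Finally, approximate $F$ in $L^2$ by a bounded continuous function. The law of $X^{t-L}$ does not depend on $t$, so this error is uniform as well. ∎

**Example 2.2.** Let $\beta=V$ consist of $m$ independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-u|}$. The optimal filter solves the Kalman–Bucy equations
$$dZ_t=-(1+p_t)Z_t\,dt+p_t\,dX_t,\qquad \dot p=2-2p-p^2,\qquad Z_0=0,\quad p_0=1.\tag{2}$$
The gain $p_t$ decreases strictly to $\sqrt3-1$. By integration by parts, $Z_t=Z_t(X)$ is a continuous function of time and path, and $Z_t-p_tX_t$ is continuously differentiable in $t$.

## 3 The Neural CDE Model

**Definition 3.1.** A *CDE model of dimension $D\ge1$* consists of an initial state $h_0\in\mathbb R^D$, globally Lipschitz coefficients $a,b$ with values in $\mathbb R^D$ and $\mathbb R^{D\times m}$, and a continuous readout $g$. Its state and output are given by the Itô equation
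$$dH_t=a(t,H_t)\,dt+b(t,H_t)\,dX_t,\qquad H_0=h_0,\qquad Y_t=g(t,H_t).$$
The model is *neural* if $a,b,g$ are ReLU networks, and *autonomous* if they do not depend on $t$.

**Definition 3.2.** A class of models is *universal on $[0,T]$* if, for every $q$, every target $Z$ and every $\varepsilon>0$, it contains a model with $\sup_{t\le T}\mathbb E|Y_t-Z_t|^2\le\varepsilon$.

Our upper bounds are attained by neural models. Our lower bounds hold for all CDE models. Unused coordinates can be kept constant, so universality in one dimension implies universality in all higher ones.

Two difficulties shape the constructions.

**Receiving the input.** The state must respond to all noise directions at nearly all times. In dimension $r$, this leaves no coordinate for memory. We therefore record successive increments at successively finer spatial scales.

**Keeping time.** An autonomous model of dimension $m$ has no spare coordinate for a clock. We let the state cross a sequence of chambers and count them. Each chamber has to be entered through its boundary, where the recording is disturbed, and this disturbance has to be made negligible.

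We use two standard facts.

**(F1) Stability** (Protter, 2005, Chapter V; Kurtz and Protter, 1991, Section 5). The state is the limit of its Euler scheme, in probability and uniformly on compact time intervals. In particular, it is the same functional of the input under equivalent laws. If the initial states of a sequence of models converge, and their coefficients converge locally uniformly to Lipschitz limits, then their states converge in the same sense.

Under $\mathbb P_0$, Gronwall's lemma gives a quantitative version. Suppose the coefficients of an Itô process $\hat H$ are within $\alpha$ of $(a,b)(t,\hat H_t)$ up to a stopping time $\tau\le\Theta$. Then
$$\mathbb E\sup_{t\le\tau}|\hat H_t-H_t|^2\le C\big(|\hat H_0-H_0|^2+\alpha^2\big),\tag{3}$$
where $C$ depends only on $\Theta$, the dimensions and the Lipschitz constant of $(a,b)$.

**(F2) Networks.** Every continuous piecewise affine function with finitely many pieces is a ReLU network (Arora et al., 2018, Theorem 2.1). By interpolation on fine triangulations, a continuous compactly supported function is therefore a uniform limit of networks. These can be chosen with the same bound, and with support in any prescribed neighbourhood of its support.

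## 4 Approximation Guarantees

### 4.1 Minimal Dimension of Time-Dependent Models

**Theorem 4.1.** *Let $X$ be an input with noise dimension $r$, and let $0<T<\infty$. Neural CDEs of dimension $\max(r,1)$ are universal on $[0,T]$. If $X$ is a white-noise input, neural CDEs of dimension $D$ are universal if and only if $D\ge m$.*

The proof uses three lemmas. The first reduces universality to recording the history.

**Lemma 4.2.** *For every target $Z$ and $\varepsilon>0$ there is a bounded Lipschitz $\Phi:E_T\to\mathbb R^q$ with $\sup_{t\le T}\mathbb E|Z_t-\Phi(\mathbf X_t)|^2\le\varepsilon$.*

*Consequently, neural CDEs of dimension $D$ are universal if for every $\varepsilon>0$ there are a CDE state $H$ of dimension $D$ and a continuous $E_T$-valued decoder $\Gamma$ such that*
$$\mathbb P\Big(\sup_{t\le T}d\big(\Gamma(t,H_t),\mathbf X_t\big)>\varepsilon\Big)\le\varepsilon.\tag{4}$$
*If $H$ and $\Gamma$ can be chosen autonomous, then autonomous neural CDEs are universal.*

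*Proof.* Take a fine grid $(t_j)$. Approximate each $Z_{t_j}$ in $L^2$ by $\varphi_j(X_{\cdot\wedge t_j})$, with $\varphi_j$ bounded and Lipschitz. Choose a piecewise linear partition of unity $(\lambda_j)$ on $[0,T]$ with $\lambda_j$ supported in $[t_j,t_{j+2}]$. Since $Z$ is uniformly continuous in $L^2$, the function $\Phi(t,x)=\sum_j\lambda_j(t)\varphi_j(x_{\cdot\wedge t_j})$ proves the first claim.

For the second, take $g=\Phi\circ\Gamma$. By (F2), approximate $a,b,g$ locally uniformly by networks, keeping the readout bounded. Then apply (F1) and bounded convergence. ∎

The second lemma stores any finite number of $D$-dimensional readings in $D$ coordinates.

**Lemma 4.3.** *Let $0=t_0<\dots<t_n=T$, let $P_k\in\mathbb R^{D\times m}$, and put $R_k=P_k(X_{t_k}-X_{t_{k-1}})$. For every $\varepsilon>0$ there are a CDE state $H$ of dimension $D$ and continuous maps $r_k$ such that, with probability at least $1-\varepsilon$,*
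$$|r_k(H_t)-R_k|\le\varepsilon\qquad\text{for all }k\text{ and all }t\in[t_k,T].$$
*Here $h_0=0$, and the coefficients are smooth and vanish for $t$ near $0$ and near $T$.*

*Proof.* Choose smooth $\rho_k$ with values in $[0,1]$ and compact support in $(t_{k-1},t_k)$, and put $\tilde R_k(t)=P_k\int_0^t\rho_k\,dX$. Take $\rho_k$ close to the indicator of this interval, and then take $\kappa>0$ small. With probability at least $1-\varepsilon/2$, we then have for all $k$
$$|\tilde R_k(t_k)-R_k|\le\varepsilon/2,\qquad \kappa\sup_t|\tilde R_k(t)|\le1/4 .$$

Fix $\eta\le1/2$ with $3\sqrt D\,\eta\le\kappa\varepsilon/2$. Let $o_1,\dots,o_n$ be independent uniform points of $[0,1)^D$, independent of the input, and write $y_k(h)=\eta^{-k}h-o_k$.

On the $k$-th interval, set $b(t)=\kappa\eta^k\rho_k(t)P_k$. Between $t_{k-1}$ and the support of $\rho_k$, use a drift under which $y=y_k(H)$ satisfies
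$$\dot y=-\Lambda\tilde\rho_k(t)\sin(2\pi y)$$
in each coordinate. Here $\tilde\rho_k$ is a nonnegative smooth bump, and the drift is zero at all other times.

At time $t_{k-1}$, the point $y$ is uniform modulo $\mathbb Z^D$. For large $\Lambda$, the drift therefore brings it within $\eta$ of $\mathbb Z^D$, for all $k$, with probability at least $1-\varepsilon/2$.

On the intersection of the two events, the state moves by at most $\sqrt D\eta^j$ during the $j$-th interval. For $t\ge t_k$, the point $y_k(H_t)$ is thus within $\eta+2\sqrt D\eta\le\kappa\varepsilon/2$ of $\kappa\tilde R_k(t_k)+\mathbb Z^D$.

Let $\omega$ be the $1$-periodic, $1$-Lipschitz triangle wave that equals the identity on $[-1/4,1/4]$. Applying it coordinatewise, $r_k=\kappa^{-1}\omega\circ y_k$ has the required accuracy. By Fubini's theorem, some deterministic choice of the offsets retains the probability bound. ∎

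The third lemma is the obstruction.

**Lemma 4.4.** *Let $D<m$, and let $k:[0,T]\to\mathbb R$ be continuous and not identically zero. Every CDE model of dimension $D$ with output in $\mathbb R^m$ satisfies*
$$\mathbb P_0\Big(\Big|Y_T-\int_0^Tk\,dX\Big|<u\Big)\le\frac{u\sqrt m}{\|k\|_{L^2}}\qquad\text{for all }u>0.$$

*Proof.* Consider the Euler scheme with step $\Delta=T/n$ and increments $\Delta X_j$. Let $b_j$ be its diffusion matrix at step $j$, and let $\Pi_j$ be the orthogonal projection onto the row space of $b_j$. Its rank is at most $D$.

With an independent Brownian motion $\tilde X$, set
$$\Delta X_j'=\Pi_j\Delta X_j+(\mathrm{Id}-\Pi_j)\Delta\tilde X_j .$$
Since $\Pi_j$ is determined by the earlier increments, the $\Delta X'_j$ are independent Brownian increments. They generate the same Euler states, because $b_j\Pi_j=b_j$.

Given $X$, the sum $\sum_jk(t_j)\Delta X_j'$ is Gaussian with covariance $\Delta\sum_jk(t_j)^2(\mathrm{Id}-\Pi_j)$. This matrix has an eigenvalue of at least $\lambda_n=m^{-1}\Delta\sum_jk(t_j)^2$. The sum therefore lies within $u$ of the Euler output with probability at most $u/\sqrt{\lambda_n}$.

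Let $n\to\infty$. By (F1) and the portmanteau theorem for open sets, the bound passes to the limit. ∎

*Proof of Theorem 4.1.* **Step 1:** We choose readings of dimension $\max(r,1)$ that nearly determine the path. Let $\Pi$ be the orthogonal projection onto the noise subspace, so that $(\mathrm{Id}-\Pi)X$ is absolutely continuous.

Divide $[0,T]$ into $n$ equal blocks. Divide each block into $m$ short intervals of relative length $\theta<1/m$ and one remaining long interval. On the long interval, read the increment of $\Pi X$. On the $i$-th short interval, read the increment of the $i$-th coordinate of $(\mathrm{Id}-\Pi)X$.

Let $B_i$ be the union of the $i$-th short intervals, and put $B=\bigcup_iB_i$. At the end of each block,
$$\hat X_t=\int_0^t\mathbf 1_{B^c}\,d(\Pi X)+\frac1\theta\sum_{i=1}^me_i\int_0^t\mathbf 1_{B_i}\,d\big((\mathrm{Id}-\Pi)X\big)^i$$
is a linear function of the readings taken so far.

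As $n\to\infty$, the indicators $\mathbf 1_{B_i}$ converge weak-$*$ to $\theta$ in $L^\infty$. The second term therefore converges uniformly to $(\mathrm{Id}-\Pi)X$, almost surely. Likewise,
$$\int_B|\beta|\,dt\to m\theta\int_0^T|\beta|\,dt,\qquad \int_Bd\operatorname{tr}\langle M\rangle\to m\theta\operatorname{tr}\langle M\rangle_T .$$
Taking first $\theta$ small and then $n$ large makes $\sup_t|\hat X_t-X_t|$ arbitrarily small in probability.

**Step 2:** Store the readings by Lemma 4.3. For a state $h$, compute $\hat X$ at the block endpoints from the decoded readings $r_k(h)$, and let $\hat x(h)$ be the linear interpolation. Define
$$\Gamma(t,h)=\big(t,\ \hat x(h)_{((\cdot\wedge t)-T/n)^+}\big).$$
This continuous map uses only readings completed by time $t$. Step 1 and the uniform continuity of $X$ give (4), and Lemma 4.2 gives universality.

**Step 3:** Let $X$ be a white-noise input and let $D<m$. Suppose that the target $\tanh X_t$, taken coordinatewise, can be approximated. Composing the readouts with clipped versions of $\operatorname{artanh}$ gives models with $Y_T\to X_T$ in probability. By equivalence, this convergence also holds under $\mathbb P_0$, which contradicts Lemma 4.4 with $k=1$. ∎

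The same arguments give the exact cost of missing dimensions in a basic estimation problem.

**Corollary 4.5.** *Let $X_t=\beta t+W_t$, with $\beta\sim N(0,\mathrm{Id}_m)$ independent of $W$. For $1\le D\le m$, the infimum of $\mathbb E|Y_T-\beta|^2$ over neural CDEs of dimension $D$, or over all CDE models of dimension $D$, equals*
$$\frac{m}{1+DT/m}.$$

*Proof.* In the notation of Lemma 4.4, the Euler state is a function of the measurements $\Pi_j\Delta X_j$. Given these, $\beta$ is Gaussian with precision $\mathrm{Id}+\Delta\sum_j\Pi_j$. This matrix has trace at most $m+DT$, so its inverse has trace at least $m^2/(m+DT)$. The lower bound passes to the limit for bounded $g$, and then to general $g$ by truncation.

Conversely, divide $[0,T]$ into $m$ equal intervals. On the $k$-th, read the coordinates $k,\dots,k+D-1$ modulo $m$. Every coordinate is read for a total time $DT/m$, so the posterior mean has the stated risk. It is linear in the readings. Truncate it and apply Lemma 4.3, (F1) and (F2). ∎

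**Remark 4.6.** The white-noise hypothesis matters for necessity. If $dX^1=e^{X^2}dW^1$ and $X^2=W^2$, then $r=2$. However, the quadratic variation of $X^1$ reveals $X^2$, so Theorem 4.1 applied to $X^1$ gives universality in dimension one.

### 4.2 Minimal Dimension of Autonomous Models

Adding time as a coordinate would give autonomous models of dimension $m+1$. The extra coordinate is needed only when $m=1$.

**Theorem 4.7.** *For a white-noise input, autonomous neural CDEs of dimension $D$ are universal on $[0,T]$ if and only if $D\ge\max(m,2)$.*

Until the proof of the theorem we work under $\mathbb P_0$, and $c,C$ denote positive constants that depend only on $m$.

We begin with a single chamber, for $m\ge2$. Write $x=(x_1,z)\in\mathbb R\times\mathbb R^{m-1}$, and let $\mathcal I(x)=x/|x|^2$ be the inversion in the unit sphere. By Itô's formula, the image of a Brownian motion under $\mathcal I$ has the coefficients
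$$a_0(x)=(2-m)|x|^2x,\qquad b_0(x)=|x|^2\,\mathrm{Id}-2xx^\top,\qquad b_0b_0^\top=|x|^4\,\mathrm{Id}.$$
Since $\mathcal I$ is an involution, a state with these coefficients satisfies $d\mathcal I(H)=dX$ away from the origin.

Fix $0<\delta\le1/16$ and put $w=\delta^6$. Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\chi_0(x)$ equals $1$ for $|x|\le1$, is positive exactly for $|x|<2$, and does not depend on $\delta$;
- $\chi_1(x_1)$ equals $1$ for $x_1\le-\delta-w$ and $0$ for $x_1\ge-\delta$.

With $\chi=\chi_0\chi_1$, the *chamber* has the coefficients
$$a=\chi a_0+(1-\chi)e_1,\qquad b=\chi b_0$$
on the slab $-3-\delta\le x_1\le-\delta$. Outside the ball of radius $2$, the state moves to the right at unit speed. In particular, $z$ either remains in the ball $|z|\le2$ or remains constant. Let $\tau$ be the time at which the state reaches the right face of the slab.

**Lemma 4.8.** *From every starting point in the slab, $\mathbb E\tau^2\le C\delta^{-8}$. From every starting point on its left face,*
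$$\mathbb E|\mathcal I(H_\tau)-X_\tau|^2\le C,\qquad \mathbb E\tau\le C/\delta .$$
*If the starting point is on the left face with $z$ uniform on $[-3,3)^{m-1}$, then $\mathbb E\tau\ge c/\delta$.*

Thus the exit point records the increment of the input with a bounded error, while the mean duration of the recording tends to infinity as $\delta\to0$.

*Proof.* **Occupation times.** Let $\mathcal L$ be the generator and put $\gamma=\chi|x|^2$, so that $bb^\top=\gamma^2\mathrm{Id}$. Since $m\ge2$ and $x_1<0$, the first component of the drift satisfies $a^1\ge1-\chi\ge0$. Hence, on the slab,
$$\lambda:=a^1+\gamma^2\ge(1-\chi+\chi^2)\min(1,|x|^4)\ge\tfrac34\min(1,|x|^4)\ge\tfrac34\delta^4 .$$

Let $A_1$ be the time spent in $\{|x|>1\}$ before $\tau$. Let $A_2$ be the time spent in the layer $\{x_1\ge-\delta-w\}$ before $\tau$.

The function $f=(x_1+5)^2$ is at most $25$ on the slab and satisfies $\mathcal Lf\ge\lambda$. Dynkin's formula gives $\mathbb E\tau\le C\delta^{-4}$ and $\mathbb EA_1\le C$.

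The function $f=we^{(x_1+\delta)/w}$ is at most $w$. It satisfies $\mathcal Lf\ge0$ on the slab and $\mathcal Lf\ge\lambda/e$ on the layer. Hence $\mathbb EA_2\le Cw\delta^{-4}=C\delta^2$.

These bounds hold from all starting points. For any occupation time $A$, the Markov property gives $\mathbb EA^2\le2(\sup_x\mathbb E_xA)^2$. Therefore
$$\mathbb E\tau^2\le C\delta^{-8},\qquad \mathbb EA_1^2\le C,\qquad \mathbb EA_2^2\le C\delta^4 .$$

**Recording error.** Itô's formula gives
$$\mathcal I(H_\tau)-X_\tau=\mathcal I(H_0)+\int_0^\tau\mathcal L\mathcal I(H_t)\,dt+\int_0^\tau(\chi(H_t)-1)\,dX_t .$$
Both integrands vanish where $\chi=1$. Moreover, $|\mathcal L\mathcal I|\le C$ on $\{|x|>1\}$ and $|\mathcal L\mathcal I|\le C\delta^{-2}$ on the layer. On the left face, $|\mathcal I|\le1/3$. The second moment is therefore at most
$$C\big(1+\mathbb EA_1^2+\delta^{-4}\mathbb EA_2^2+\mathbb EA_1+\mathbb EA_2\big)\le C.$$

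**Upper bound on the duration.** Since $\mathbb EX_\tau=0$, we have $|\mathbb E\,\mathcal I(H_\tau)|\le C$. On the right face, $|\mathcal I|^2=-\mathcal I^1/\delta$. It follows that
$$m\,\mathbb E\tau=\mathbb E|X_\tau|^2\le2\,\mathbb E|\mathcal I(H_\tau)|^2+C\le C/\delta .$$

**Lower bound on the duration.** Let $O$ be the image under $\mathcal I$ of the open ball $B(-2e_1,1/2)$. It lies in the convex set $\{|x|<2,\ x_1<-1/4\}$, on which $b$ is invertible. A state starting on the left face with $|z|<1$ is carried into this convex set by the drift.

By the support theorem (Stroock and Varadhan, 1972), the diffusion stays with positive probability in any tube around a trajectory of its Stratonovich control system. It therefore reaches $O$ before $\{x_1=-1/4\}$ with positive probability. This probability does not depend on $\delta$, because the coefficients on $\{x_1\le-1/4\}$ do not.

Put $R=1/(4\delta)\ge4$. The inversion maps $\{x_1<-2\delta\}$ onto $B(-Re_1,R)$. Hence $\chi=1$ on the image of $B'=B(-Re_1,R-1)$, and $\mathcal I(H)$ is a Brownian motion while it stays in $B'$. From $B(-2e_1,1/2)$, its mean exit time from $B'$ is at least
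$$\frac{(R-1)^2-(R-3/2)^2}{m}\ge\frac c\delta .$$
The strong Markov property completes the proof. ∎

We now assemble chambers into a system that records the whole history. Write the state as $(s,z)\in\mathbb R\times\mathbb R^{D-1}$.

**Lemma 4.9.** *Let $D=\max(m,2)$. There is a constant $C_0\ge1$, depending only on $m$, with the following property. For all $T\ge1$ and $\varepsilon>0$ there are*

- *smooth autonomous coefficients such that $(a-e_1,b)$ has compact support in $(0,1)\times\mathbb R^{D-1}$, and*
- *a continuous $\Gamma:\mathbb R^D\to E_T$ that equals $(0,0)$ for $s\le0$,*

*such that each of the following holds with probability at least $1-\varepsilon$, where $\tau$ is the hitting time of $\{s=1\}$.*

1. *Starting from the origin, $T\le\tau\le T+3$ and $\sup_{t\le T}d(\Gamma(H_t),\mathbf X_t)\le\varepsilon$.*
2. *Starting from any given point with $0\le s\le1$, $\tau\le C_0T$.*

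We call such a system a *tape of duration $T$*.

*Proof.* Suppose first that $m=1$. Choose a smooth speed $v(s)\in(0,1]$, equal to $1$ outside a compact subset of $(0,1)$, such that $t(s)=\int_0^s1/v$ satisfies $t(1)=T+1$. Let $\dot s=v(s)$, and run the construction of Theorem 4.1 in the coordinate $z$, with $t(s)$ clipped to $[0,T]$ in place of time. Interpolate the coefficients to $(e_1,0)$ for $|z|$ so large that this region is reached with small probability. The speed is everywhere at least $v$, so both claims follow.

Now let $m\ge2$.

**Step 1:** Place $N$ slabs one after another. In the $k$-th slab, use the transversal coordinate
$$y_k(z)=\eta^{-k}z-o_k,\qquad \eta\le1/2,$$
and repeat the chamber with period $6$ in each component of $y_k$. The coefficients join smoothly, and the state never returns to an earlier slab.

In the $k$-th slab, $z$ moves by at most $4\eta^k$. Starting from the origin, it stays in $\{|z|\le4\}$. We keep only the finitely many chambers that meet this cylinder.

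For the moment, let the offsets $o_k$ be independent and uniform on $[-3,3)^{m-1}$. Modulo the period, the entry point into each slab is then uniform and independent of the past.

Let $\psi$ be the periodic extension of $y\mapsto\chi_0(0,y)\,\mathcal I(-\delta,y)$. It is bounded and Lipschitz, and on the period cell it is within $1$ of $\mathcal I(-\delta,y)$.

For the $k$-th slab, let $\tau_k$ be the crossing time, $\Delta_k$ the increment of the input, and $\psi_k$ the value of $\psi\circ y_k$ at the exit point. By the strong Markov property, these triples are i.i.d. Put $\mu=\mathbb E\tau_1$ and $\bar\psi=\mathbb E\psi_1$. Lemma 4.8 shows that $\mu\ge c/\delta$, and that $\psi_k-\bar\psi-\Delta_k$ is centred with second moment at most $C$.

**Step 2:** Put $\kappa=(T+1)/(N\mu)$. Scale time and the coordinate $s$ by $\kappa$, and the input by $\sqrt\kappa$. The input remains Brownian, and the speed outside the chambers remains $1$. The slabs now fill $0\le s\le3\kappa N$, and $3\kappa N<1$ for small $\delta$.

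Let $\sigma_k=\kappa(\tau_1+\dots+\tau_k)$ be the exit times after scaling. Doob's inequality gives
$$\mathbb E\max_{k\le N}\Big|X_{\sigma_k}-\sqrt\kappa\sum_{i\le k}(\psi_i-\bar\psi)\Big|^2\le C\kappa N\le CT\delta,\tag{5}$$
$$\mathbb E\max_{k\le N}|\sigma_k-k\kappa\mu|^2\le C\kappa^2N\delta^{-8}.\tag{6}$$
For fixed $\delta$, the right side of (6) tends to zero as $N\to\infty$.

**Step 3:** Let $\hat t(s)$ be $\mu s/3$ clipped to $[0,T]$. Let $\hat x(z)$ be the piecewise linear path whose value at time $k\kappa\mu$ is
$$\sqrt\kappa\sum_{i\le k}\big(\psi(y_i(z))-\bar\psi\big).$$
Define $\Gamma(s,z)=(\hat t,\hat x_{\cdot\wedge\hat t})$.

Suppose that the state is in slab $k$. For $i<k$, the coordinate $z$ has moved by at most $8\eta^{i+1}$ since leaving slab $i$. Hence
$$|\psi(y_i(z))-\psi_i|\le8\eta\operatorname{Lip}(\psi).$$
The term $i=k$ contributes at most $2\sqrt\kappa\sup|\psi|$, and later terms are not used.

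Choose $\delta$ small, then $N$ large, then $\eta$ small. By (5), (6) and the uniform continuity of $X$, the decoding error is as small in probability as we wish. Moreover, $\tau=\sigma_N+1-3\kappa N$, where $\sigma_N$ is close to $T+1$. Fubini's theorem provides deterministic offsets for which claim 1 holds.

**Step 4:** Fix any offsets, any $\eta$ and any starting point. By Lemma 4.8, all unscaled crossing times have conditional second moments at most $C\delta^{-8}$. All but the first have conditional means at most $C/\delta$. Since $\kappa N\cdot C/\delta\le CT$, Chebyshev's inequality for martingale differences gives claim 2 for large $N$, uniformly in these choices. ∎

The last lemma excludes dimension one. On a line, a trajectory has to pass through states that other trajectories use for different histories.

**Lemma 4.10.** *Let $m=1$, $T>0$, and let $Z$ be the functional in (2). There is $c_T>0$ such that every autonomous CDE model of dimension one satisfies*
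$$\mathbb E_0\int_0^T1\wedge|Y_t-Z_t|\,dt\ge c_T .$$

*Proof.* Put $\ell=T/2$, and denote the integral by $\operatorname{err}(X)$. Let $X,X'$ be independent Brownian motions with states $H,H'$, and put $B=X^\ell$. For $v\in[0,\ell]$, let $X'\oplus_vB$ follow $X'$ until time $v$ and then continue with the increments of $B$. Define
$$\Xi=\min_{v\in[0,\ell]}\int_0^\ell1\wedge\big|Z_{\ell+u}(X)-Z_{v+u}(X'\oplus_vB)\big|\,du .$$
The integral is continuous in $v$, and $\Xi$ does not depend on the model.

We claim that $\Xi>0$ almost surely. For $v<\ell$, the difference inside the integral is $(p_{\ell+u}-p_{v+u})B_u$ plus a continuously differentiable function of $u$. It cannot vanish identically, since $p$ is smooth and strictly decreasing and $B$ is nowhere differentiable. For $v=\ell$, it is almost surely nonzero at $u=0$. We may thus choose $\alpha>0$ with $\mathbb P(\Xi>\alpha)\ge7/8$.

With probability at least $1/2$, the points $H_\ell$ and $H'_\ell$ lie on the same side of $h_0$. By symmetry and path continuity, the event $G$ that $H'$ visits the point $H_\ell$ by time $\ell$ has probability at least $1/4$. Let $\sigma$ be the time of the first such visit, capped at $\ell$.

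Given $X$ on $[0,\ell]$, the time $\sigma$ is a stopping time of $X'$, and $B$ is an independent Brownian motion. Hence $X''=X'\oplus_\sigma B$ is a Brownian motion. On $G$, autonomy and pathwise uniqueness show that the output for $X''$ at time $\sigma+u$ equals the output for $X$ at time $\ell+u$. Therefore
$$\Xi\,\mathbf 1_G\le\operatorname{err}(X)+\operatorname{err}(X'').$$
Taking expectations gives $2\,\mathbb E_0\operatorname{err}\ge\alpha/8$. ∎

*Proof of Theorem 4.7.* A tape of duration $\max(T,1)$ gives (4) under $\mathbb P_0$, and hence under the law of $X$ by absolute continuity. Lemma 4.2 proves sufficiency.

Theorem 4.1 excludes $D<m$. If $D=m=1$, take the target $\tanh Z_t$ with $Z$ from (2). As in Step 3 of the proof of Theorem 4.1, approximating it would give autonomous models with $Y\to Z$ in $dt\otimes\mathbb P_0$-measure. This contradicts Lemma 4.10. ∎

### 4.3 Approximation of the Optimal Filter Uniformly in Time

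**Theorem 4.11.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is an autonomous neural CDE of dimension $\max(m,2)$ with*
$$\sup_{t\ge0}\mathbb E|Y_t-Z_t|^2\le\varepsilon .$$
*In particular, this holds for every optimal filter of Lemma 2.1.*

*The dimension is minimal. In Example 2.2, this supremum is bounded away from zero over all autonomous CDE models of smaller dimension. If $D<m$, a positive lower bound holds at every time $t\ge1$, even for time-dependent models.*

We prove this by bending the tapes into a loop and erasing the memory after each lap, so that errors do not accumulate. The output is unreliable around each erasure. We make the lap lengths random, so that no fixed time is likely to fall into such a period.

*Proof.* **Step 1:** We reduce to a bounded functional with a finite window. Use Lemma 4.2 on a long interval $[0,L]$, use Assumption 2 on $[L-1,\infty)$, and interpolate linearly in time on the overlap. This gives a bounded, continuous and nonanticipative functional $\Phi(t,x)$ for which $\sup_t\mathbb E|Z_t-\Phi(t,X)|^2$ is as small as we wish. It satisfies
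$$\Phi(t,X)=\Phi(t-\sigma,X^\sigma)\qquad\text{whenever }\sigma=0\text{ or }0\le\sigma\le t-L.\tag{7}$$
It now suffices to find, for each $\varepsilon>0$, an autonomous neural model with $|g|\le\sup|\Phi|$ and
$$\sup_t\mathbb P\big(|Y_t-\Phi(t,X)|>\varepsilon\big)\le\varepsilon.\tag{8}$$

For an integer $K$ to be chosen, set
$$T_j=(K+j)(L+10)\quad(0\le j<K),\qquad T_*=2T_0,\qquad\Theta=(C_0+1)T_* .$$
Let $\alpha>0$ be a failure probability, to be chosen last.

**Step 2:** We construct one lap in coordinates $(s,z)$, working under $\mathbb P_0$. The coefficients are $(e_1,0)$ except in the following three zones, where $\theta\le1/4$ is small.

- For $0<s<\theta$, let $dz_1=\rho(s)\,dX^1$, where $\rho$ is a smooth bump with $\int\rho^2=1$. Cut this coefficient off for large $|z|$. Starting from the origin, with high probability the state leaves this zone with $z_1=\xi:=\int_0^\theta\rho\,dX^1$.
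- For $\theta<s<2\theta$, a strong sine drift as in Lemma 4.3 moves $z_1$ close to the nearest point $i/K$, $i\in\mathbb Z$. It is also cut off for large $|z|$.
- For $2\theta<s<1+2\theta$, attach a tape of duration $T_{i\bmod K}$ at each point $i/K$ in a large bounded range. Shrink the tapes in the $z$-direction so that they lie in disjoint cylinders.

Let $J=J(X)$ be the integer nearest to $K\xi$, reduced modulo $K$. Rescale $z$ so that all these modifications are supported in $\{|z|<1/2\}$. Add a smooth inward radial drift in $z$ that vanishes for $|z|\le3/4$ and is nonzero at $|z|=1$.

On each tape, define $g=\Phi\circ\Gamma$. Interpolate $g$ continuously to the constant $\Phi(0,0)$, which is its value outside the cylinders, for $s\le2\theta$, and for $s\ge3$.

We claim that each of the following can be arranged to hold with probability at least $1-\alpha$.

**(a)** From any given point with $0\le s\le2$ and $|z|\le1$, the level $s=2$ is reached within time $C_0T_*+3$.

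**(b)** From the origin, the level $s=2$ is reached at a time in $[T_J,T_J+5]$, and $|g(H_u)-\Phi(u,X)|\le\varepsilon$ for all $u\le T_J$.

By continuity, $\Phi((u-2\theta)^+,X^{2\theta})\to\Phi(u,X)$ uniformly in $u\le T_*$ as $\theta\to0$. Choose $\theta$ first, then the range of the tapes and the cutoffs, then the accuracy of the tapes, and finally the strength of the sine drift. Lemma 4.9 gives (a). It also gives (b), where (3) accounts for the small distance between the entry point and the origin of the selected tape. Hitting times of $s=2$ are stable under small uniform perturbations of the path, since this level is crossed at unit speed.

These choices give (a) and (b) even with $\alpha/2$ and $\varepsilon/2$, and with a margin of $1/2$ in all time bounds. By (3), there is therefore $\zeta>0$ such that both statements persist when the coefficients and the readout are perturbed by at most $\zeta$, and when (b) starts from any $(0,z)$ with $|z|\le\zeta$.

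**Step 3:** We close the loop. For $3<s<4$, add a smooth drift that contracts the ball $|z|\le1$ into $|z|\le\zeta/2$. Identify $s=4$ with $s=0$, and embed the resulting tube in $\mathbb R^D$ by
$$(s,z)\mapsto\big((2+z_1)\cos\tfrac{\pi s}2,\ (2+z_1)\sin\tfrac{\pi s}2,\ z_2,\dots,z_{D-1}\big).$$
Since $\langle X\rangle_t=t\,\mathrm{Id}$, Itô's formula gives smooth autonomous coefficients near the image of $\{|z|\le1\}$. Extend them and the readout with compact support, and approximate them by networks using (F2). We require the diffusion network to vanish near $\{|z|=1\}$ and near $\{2\le s\le4\}$.

In these two regions the neural model is an ordinary differential equation. For a sufficiently accurate approximation, the following statements therefore hold surely:

- the state never leaves $\{|z|\le1\}$;
- it crosses $2\le s\le4$ only forwards, in at most four time units;
- it arrives at $s=4$ with $|z|\le\zeta$.

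In the coordinates $(s,z)$, the coefficients and the readout of the neural model are within $\zeta$ of those above, so (a) and (b) apply.

Start the model at $(s,z)=(0,0)$. A *lap* starts at time $0$ and whenever the lifted coordinate $s$ first reaches a new multiple of $4$. Call a lap starting at $\sigma$ *good* if (b) holds for the input $X^\sigma$. A good lap lasts between $T_J$ and $T_J+9$, where $J=J(X^\sigma)$.

**Step 4:** We prove (8) under the true law. Fix $t$, put $I=[(t-\Theta)^+,t]$, and let $n_0=\lceil2C_0\rceil+3$. We exclude four events.

First, exclude $\int_{(t-\Theta)^+}^{t+\Theta}|\beta_u|^2du>A$. This event depends only on $\beta$ and has probability at most $2\Theta\sup_u\mathbb E|\beta_u|^2/A$. On its complement, (1) converts the failure probability $\alpha$ into $e^{A/2}\sqrt\alpha$ at every stopping time in $I$.

Second, if $t>\Theta$, exclude that no lap starts in $[t-\Theta,t-L]$. Since $\Theta\ge C_0T_*+7+L$, statement (a) at time $t-\Theta$ bounds this probability by $e^{A/2}\sqrt\alpha$.

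Third, exclude that one of the first $n_0$ laps starting in $I$ is not good. This has probability at most $n_0e^{A/2}\sqrt\alpha$. Since $n_0T_0>\Theta$, all laps starting in $I$ are then among these $n_0$.

Fourth, exclude that one of these laps, starting at $\sigma$, satisfies
$$t-\sigma\in[T_J,\ T_J+L+9].\tag{9}$$
These intervals are disjoint for different values of $J$. Given $\mathcal G_\sigma$, the variable $\xi(X^\sigma)$ is Gaussian with variance $1$, so its density modulo $1$ is at most $2$. Each value of $J$ thus has conditional probability at most $2/K$, and the fourth event has probability at most $2n_0/K$.

Suppose that none of the four events occurs. Let $\sigma$ be the last start of a lap up to time $t$. It lies in $I$, so the lap is good and $t-\sigma\le T_J+9$. Since (9) fails, $t-\sigma<T_J$.

If $\sigma>0$ and $t-\sigma<L$, then the preceding lap also starts in $I$. It is good, so it would satisfy (9), which is excluded. Hence $\sigma=0$ or $t-\sigma\ge L$. Now (b) and (7) give $|Y_t-\Phi(t,X)|\le\varepsilon$.

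The excluded probability is at most
$$\frac{2n_0}K+\frac{2\Theta\sup_u\mathbb E|\beta_u|^2}{A}+(n_0+1)e^{A/2}\sqrt\alpha ,$$
for every $t$. The constant $n_0$ depends only on $m$. Choosing $K$, then $A$, then $\alpha$ proves (8).

**Step 5:** We prove minimality in Example 2.2. Let $D<m$ and $t\ge1$. By (2), $Z_t$ is the sum of an $\mathcal F_{t-1}$-measurable term and $\int_{t-1}^tk\,dX$, where
$$k(u)=p_u\exp\Big(-\int_u^t(1+p_v)\,dv\Big)\ge(\sqrt3-1)e^{-2}>\tfrac1{11}.$$
Lemma 4.4 holds for every initial state and every readout. We may therefore apply it on $[t-1,t]$, conditionally on $\mathcal G_{t-1}$. Together with (1), it gives
$$\mathbb P(|Y_t-Z_t|<u)\le\mathbb P\Big(\int_{t-1}^t|\beta|^2>4m\Big)+e^{2m}\big(11u\sqrt m\big)^{1/2}.$$
The first term is at most $1/4$. For a small $u$ depending only on $m$, so is the second. Hence $\mathbb E|Y_t-Z_t|^2\ge u^2/2$.

The remaining case $D=m=1$ follows from Lemma 4.10 and the equivalence of the law of $X$ with $\mathbb P_0$ on $[0,1]$. ∎

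**Remark 4.12.** For white-noise inputs, a Stratonovich equation with Lipschitz drift and $b\in C_b^2$ is an Itô equation with a modified Lipschitz drift. All our lower bounds therefore apply to such models as well.

## 5 Conclusion

We determined the minimal hidden dimension of universal neural CDEs for inputs observed in white noise. It is $m$ for time-dependent models and $\max(m,2)$ for autonomous ones. The latter dimension also suffices to approximate the optimal filter of any stationary, mean-square continuous signal uniformly in time, whatever the dimension of the signal. Exact finite-dimensional filters are exceptional, but approximate ones exist in a dimension set by the number of sensors alone.

These results concern expressiveness. Our constructions store information at very fine scales, and we give no bounds on network size or numerical precision, nor any guarantee that training finds such models. How the required dimension grows under a fixed Lipschitz or precision budget remains open. The lower bounds hold under any such restriction.
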